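# A critical Tsallis index for discretely sampled policies in jump-diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a Tsallis policy of index $p\ge1$ can be executed by sampling actions on a uniform grid of $N$ steps. The model is a possibly degenerate jump-diffusion with a compact action set and finite jump activity. Its coefficients and the q-function generating the policy are smooth and bounded, with bounded derivatives. For smooth test functions, the weak error between the sampled and relaxed dynamics is $O(N^{-1})$ if $p<3/2$, and $O(N^{-1+\eta})$ for every $\eta>0$ if $p=3/2$. For every $p>3/2$, we construct examples with controlled volatility in which the error vanishes more slowly than any prescribed sequence, although the policy is Lipschitz in total variation and the relaxed equation is strongly well posed. With uncontrolled volatility and $p\ge3/2$, the worst-case order over such Lipschitz policies is exactly $\max\{\frac12,\frac1{2(p-1)}\}$.

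**Keywords**: Continuous-time q-learning, Tsallis entropy, sampled dynamics, weak convergence, degenerate jump-diffusions, lower bounds

## 1 Introduction

Continuous-time reinforcement learning, as developed by Wang et al. (2020) and Jia and Zhou (2023), evaluates a stochastic policy through a relaxed state equation whose coefficients are averaged over the actions. An agent can only draw finitely many actions and hold each for a short time. The theory describes this agent only if the sampled state is close in law to the relaxed one.

Several studies address this gap. Bender and Thuan (2024) obtain a limit theorem for grid sampling. Jia et al. (2025) prove weak order one for sufficiently regular data, lower orders for rougher data, and pathwise order $1/2$ for uncontrolled volatility. Pham et al. (2026) obtain nearly first-order value errors under Shannon entropy with an uncontrolled, uniformly elliptic volatility.

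Bo et al. (2024) develop q-learning for jump-diffusions under Tsallis entropy of index $p$; see also Zhang et al. (2026). Their Theorem 2.3 gives weak order one under their Assumption (A$_5$), which requires the relaxed backward equation to have solutions with four spatial derivatives. This assumption is in tension with the sparsity of Tsallis policies. The density is proportional to $(q+\psi)_+^{1/(p-1)}$, so four derivatives of the policy are guaranteed only for $p\le5/4$, however smooth $q$ is.

The present paper asks how far that theorem extends without (A$_5$). We consider smooth bounded data, compact action sets, finite jump activity, uniform grids, and Tsallis policies that are Lipschitz in total variation. The worst-case weak orders are as follows.

| Volatility | $1\le p<\frac32$ | $p=\frac32$ | $\frac32<p<2$ | $p\ge2$ |
|---|---|---|---|---|
| controlled | $1$ | every order below $1$ | no rate | no rate |
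| uncontrolled | $1$ | $1$ | $\frac1{2(p-1)}$ | $\frac12$ |

The index $3/2$ is critical for the following reason. For larger $p$, the probability of a volatile action can grow like $|x|^\beta$, with $\beta<2$, near a point of the plane. The relaxed state then leaves this point under an arbitrarily small noise, while the agent is unlikely ever to draw the volatile action.

This instability goes back to Girsanov (1962). Tanaka (2026) and Wang and Deng (2026) study its effect on scalar Euler schemes, and the latter note that a scheme can remain locked near a zero of the coefficient. We borrow the use of a Gaussian coordinate to select among increasingly hard instances from Hairer et al. (2015) and Jentzen et al. (2016). Their coefficients have unbounded derivatives. In our example all derivatives of the data are bounded, and the singularity is created by the Tsallis policy.

The matching upper bound gives order one from $2+\varepsilon$ derivatives without ellipticity. The usual weak-error analysis of degenerate equations needs four; see Mikulevičius (2012) for Euler schemes. Our proof transfers the dissipation term in Oleinik's estimate (Stroock and Varadhan 1979, Section 3.2) to the sampled process, one frequency at a time.

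Section 2 states the results. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

**Notations.** We write $D$ for differentiation in $x$, and $A\circ B=\operatorname{tr}(AB^\top)$. The norm $\|f\|_s$ is the $W^{s,\infty}$ norm in $x$ for integer $s$ and the Hölder norm otherwise, with a supremum over all other variables. For a kernel $K$, set $K_\varepsilon=\varepsilon^{-n}K(\cdot/\varepsilon)$. Positive constants $c,C$ may change between lines and never depend on $N$.

## 2 Problem Formulation

### 2.1 Tsallis policies and sampled dynamics

Fix $T,\gamma>0$ and a compact set $U\subset\mathbb R^d$ of positive Lebesgue measure. Let $W$ be a Brownian motion and $\mathcal N$ an independent Poisson measure with intensity $dt\,\nu(dz)\,dr$. The state in $\mathbb R^n$ solves
$$
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t+\int\varphi(t,X_{t-},u_{t-},z)\mathbf 1_{\{r\le\lambda(t,X_{t-},u_{t-})\}}\mathcal N(dt,dz,dr).
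$$
Call a Borel function *regular* if it is smooth in $(t,x)$ and bounded together with each of its $(t,x)$-derivatives, uniformly in the other variables. We assume:

- **(H$_1$)** The measure $\nu$ is finite, $\lambda\ge0$, and $b,\sigma,\varphi,\lambda$ are regular.
- **(H$_2$)** The policy $\pi$ is the Tsallis policy of a regular function $q(t,x,u)$.

For $p>1$, the Tsallis policy is
$$
\pi(u|t,x)=c_p\big(q(t,x,u)+\psi(t,x)\big)_+^{\alpha},\qquad \alpha=\frac1{p-1},\quad c_p=\Big(\frac{p-1}{p\gamma}\Big)^\alpha,
$$
where $\psi$ makes the total mass one. For $p=1$, it is $\pi\propto e^{q/\gamma}$, and we set $\alpha=\infty$. We also use the following condition.

- **(H$_3$)** The map $(t,x)\mapsto\pi(\cdot|t,x)\in L^1(U)$ is Lipschitz.

It is automatic for $p\le2$ by Lemma 3.1. In our setting it implies admissibility in the sense of Bo et al. (2024, Definition 2.1).

Let $h=T/N$ and $t_k=kh$. The *sampled process* $X^N$ draws $u_{t_k}\sim\pi(\cdot|t_k,X^N_{t_k})$ using fresh randomness and holds this action on the cell $[t_k,t_{k+1})$. With $a=\sigma\sigma^\top$, define
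$$
\mathcal A^uf=b\cdot Df+\tfrac12a\circ D^2f,\qquad \mathcal B^uf=\lambda\int\big(f(x+\varphi)-f(x)\big)\nu(dz),\qquad \mathcal L^u=\mathcal A^u+\mathcal B^u.
$$
A bar denotes averaging against $\pi(u|t,x)du$. The *relaxed process* $\tilde X$ is a solution of the martingale problem for $\bar{\mathcal L}$ with the same initial point. Our upper bounds hold for every such solution. Set
$$
e_N(g)=\sup_{t\le T}\big|\mathbb Eg(X^N_t)-\mathbb Eg(\tilde X_t)\big|.
$$

### 2.2 Main results

**Theorem 2.1.** *Let (H$_1$) and (H$_2$) hold, and let $\|g\|_3<\infty$.*

1. *If $1\le p<3/2$, then $e_N(g)\le CN^{-1}$.*
2. *If $p=3/2$, then $e_N(g)\le C_\eta N^{-1+\eta}$ for every $\eta>0$.*

Order one cannot be exceeded: $U=[-1,1]$, $q=0$, $dX_t=u_tdt$ and $X_0=0$ give $\tilde X=0$ and $\mathbb E|X_T^N|^2=Th/3$.

**Theorem 2.2.** *Let $p>3/2$ and $n=3$. There are a square $U\subset\mathbb R^2$, a policy satisfying (H$_2$) and (H$_3$), and $g\in C_b^\infty(\mathbb R^3)$ with the following property. For every sequence $r_N\to0$, there is a model satisfying (H$_1$), with $b=\lambda=0$ and started at the origin, such that:*

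1. *The relaxed SDE $d\tilde X=\sqrt{\bar a}\,dW$ has a unique strong solution from every initial point, and $X_T^N\to\tilde X_T$ in law.*
2. *For all large $N$, $\mathbb Eg(\tilde X_T)-\mathbb Eg(X_T^N)\ge r_N$.*
3. *There are functions $g_N$, bounded in every norm $\|\cdot\|_k$ uniformly in $N$, such that $\mathbb Eg_N(\tilde X_T)-\mathbb Eg_N(X_T)\ge r_N$ for all large $N$. Here $X$ is any process that draws at most $N$ actions from $\pi$ at stopping times and holds each until the next draw.*

**Theorem 2.3.** *Let $p\ge3/2$ and $\beta=\max\{1,\frac1{p-1}\}$.*

1. *If (H$_1$)–(H$_3$) hold, $\sigma$ does not depend on $u$, and $\|g\|_2<\infty$, then $e_N(g)\le CN^{-\beta/2}$.*
2. *There is such a model, with $n=2$, $\sigma=\lambda=0$ and $g\in C_b^\infty$, for which $e_N(g)\ge cN^{-\beta/2}$ for all $N\ge2$.*

## 3 Weak Convergence under Tsallis Entropy

We write $X=X^N$ and assume $h\le1/4$. Both expectations in $e_N(g)$ are Lipschitz in $t$, so it suffices to consider grid times. All constants below are uniform in the initial and terminal grid times, which we denote by $0$ and $T$.

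### 3.1 Regularity of the policy and the backward equation

**Lemma 3.1.** *Let (H$_2$) hold and $p\le2$. Then $\pi$ is Lipschitz in $(t,x)$, uniformly in $u$, and $\|\pi\|_s<\infty$ whenever $s\le\alpha$ and $s<3$.*

*Proof.* The case $p=1$ is immediate. For any $p>1$, monotonicity of the normalizing equation shows that $\psi$ is bounded and that
$$
|\psi(t,x)-\psi(t',x')|\le\sup_u|q(t,x,u)-q(t',x',u)|.\tag{3.1}
$$
This proves the Lipschitz claim. If $\alpha>1$, then $\int(q+\psi)_+^{\alpha-1}du\ge(c_p\|q+\psi\|_0)^{-1}$, and the implicit function theorem gives
$$
D\psi=-\frac{\int(q+\psi)_+^{\alpha-1}Dq\,du}{\int(q+\psi)_+^{\alpha-1}du}.
$$
For $1<s\le\alpha$, the function $z_+^{\alpha-1}$ has finite $\|\cdot\|_{s-1}$ norm on bounded intervals. Applying the formula at most twice yields $\|\psi\|_s<\infty$, and hence $\|\pi\|_s<\infty$. ∎

Theorem 2.1 will follow from an estimate for general policies.

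**Proposition 3.2.** *Let (H$_1$) hold, $2<s<3$ and $M\ge2$. Suppose that a policy $\pi$ and a function $g$ satisfy*
$$
\|\pi\|_2+\operatorname{Lip}_t(\pi)+\|g\|_2\le R,\qquad \|\pi\|_s+\|g\|_s\le M.
$$
*Then $e_N(g)\le CM^2h$, where $C$ depends only on $R$, $s$ and the model.*

Until the end of its proof we work under these hypotheses, and constants do not depend on $M$. Put $\Gamma(F)=|\sigma^\top DF|^2$.

A nonnegative function $w$ with $\|w\|_2\le C$ satisfies $w+|Dw|\le C\sqrt w$. Thus every term of $\pi\sigma\sigma^\top$ and of $\partial_l(\pi\sigma\sigma^\top)$ contains an undifferentiated $\sigma$ and a factor bounded by $C\sqrt\pi$. By Cauchy–Schwarz on $U$,
$$
|\bar a\circ D^2F|+|\partial_l\bar a\circ D^2F|\le C\sum_j\bar\Gamma(\partial_jF)^{1/2},\qquad |a\circ D^2F|\le C\sum_j\Gamma(\partial_jF)^{1/2}.\tag{3.2}
$$
The next lemma is Oleinik's estimate with jumps added.

**Lemma 3.3.** *Suppose $a\ge\delta I$ for some $\delta>0$. Let $w(u|t,x)\ge0$ be regular, with $\int w\,du\ge1$ and $\|w\|_2\le C$. For $f\in C_b^\infty$, the equation $\partial_tv+\int w\,\mathcal L^uv\,du=0$, $v(T)=f$, has a regular solution. With a constant independent of $\delta$,*
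$$
\|v\|_k\le C\Big(\|f\|_k+\sum_{j=3}^k\|w\|_j\|v\|_{k+2-j}\Big),\qquad k\le4.
$$

*Proof.* Existence follows from uniformly parabolic theory and Picard iteration, since the jump operator is bounded on every Hölder space. The maximum principle gives $\|v\|_0\le\|f\|_0$.

In this proof, bars refer to $w$, for which (3.2) remains valid. For an ordered multi-index $\kappa$ of length $k\ge1$, differentiation gives
$$
(\partial_t+\bar{\mathcal A})\partial_\kappa v=-\tfrac12\sum_{l=1}^k\partial_{\kappa_l}\bar a\circ D^2\partial_{\kappa\setminus l}v+O(\rho_k(t)),
$$
where $\rho_k(t)=\|v(t)\|_k+\sum_{j=3}^k\|w\|_j\|v\|_{k+2-j}$. With $S=\sum_\kappa\bar\Gamma(\partial_\kappa v)$, inequality (3.2) yields
$$
(\partial_t+\bar{\mathcal A})|D^kv|^2\ge S-C|D^kv|\big(\sqrt S+\rho_k\big)\ge-C\rho_k^2.
$$
Apply the maximum principle, sum over the orders up to $k$, and use Gronwall's lemma. ∎

We may now assume that $\pi$ and $g$ are regular and that $a\ge\delta I$, provided no constant depends on $\delta$. Indeed, mollify $\pi$ in $(t,x)$ and $g$ in $x$, and replace $\sigma$ by $(\sigma,\sqrt\delta I)$. For fixed $N$, the sampled expectations converge as this approximation is removed. The approximating backward solutions are bounded in $\|\cdot\|_2$. Evaluating them along the original $\tilde X$ therefore shows that the relaxed expectations converge too.

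The same argument shows that changing $\pi$ by $\epsilon$ in the supremum norm changes $\mathbb Eg(\tilde X_T)$ by at most $C\epsilon$.

Let $v$ solve $(\partial_t+\bar{\mathcal L})v=0$, $v(T)=g$. The functions $G(t,x,u)$ below are regular on each of finitely many time intervals. Write
$$
\langle G\rangle=\mathbb E\int_0^TG(t,X_t,u_t)dt,\qquad G^\tau(t,\cdot)=G(t+\tau,\cdot)\mathbf 1_{\{t+\tau\le T\}}.
$$
For $t'\in[t_k,t_{k+1})$, apply Itô's formula on $[t_k,t']$ to the fixed function $G(t',\cdot,u_{t_k})$. Its initial expectation is $O(\|\bar G\|_0+h\|G\|_0)$. Integration in $t'$ gives
$$
\langle G\rangle=O(\|\bar G\|_0+h\|G\|_0)+\int_0^h\langle\mathcal L^uH_\tau\rangle\,d\tau,\tag{3.3}
$$
where $H_\tau=G^\tau$ when $t$ and $t+\tau$ lie in the same cell, and $H_\tau=0$ otherwise. In particular,
$$
\bar G=0\quad\Longrightarrow\quad|\langle G\rangle|\le Ch\|G\|_2.\tag{3.4}
$$

Fix a real Schwartz function $\chi$ whose Fourier transform equals one near zero. Let $\mathcal K$ be the class of real Schwartz functions all of whose moments vanish. Taylor's formula gives, for $K\in\mathcal K$,
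$$
\|f*K_\varepsilon\|_0+\|f*\chi_\varepsilon-f\|_0\le C\varepsilon^s\|f\|_s,\tag{3.5}
$$
and the same bound holds with $2$ in place of $s$.

**Lemma 3.4.** *We have $\|v\|_2\le C$, $\|v\|_s\le CM$ and $|\mathbb E_xg(X_T)-v(0,x)|\le C\sqrt h$.*

*Proof.* For $\varepsilon\le1$, apply Lemma 3.3 with
$$
w=\pi*\chi_\varepsilon+\|\pi*\chi_\varepsilon-\pi\|_0\ge\pi,\qquad f=g*\chi_\varepsilon.
$$
These functions, and hence the solution $v_\varepsilon$, have norms $\|\cdot\|_2$, $\|\cdot\|_3$ and $\|\cdot\|_4$ at most $C$, $C\min\{\varepsilon^{-1},M\varepsilon^{s-3}\}$ and $C\varepsilon^{-2}$, respectively. By (3.5) and the maximum principle,
$$
|(\partial_t+\bar{\mathcal L})v_\varepsilon|+|v_\varepsilon-v|\le C\min\{\varepsilon^2,M\varepsilon^s\}.
$$
The interpolation identity $(C_b^0,C_b^3)_{s/3,\infty}=C_b^s$ (Lunardi 1995, Section 1.2) gives $\|v\|_s\le CM$. The bound on $\|v\|_2$ is Lemma 3.3.

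Finally, apply Itô's formula to $v_\varepsilon(t,X_t)$ and (3.4) to $(\mathcal L^u-\bar{\mathcal L})v_\varepsilon$. The weak error is at most $C(\varepsilon^2+h\varepsilon^{-2})$. Take $\varepsilon=h^{1/4}$. ∎

### 3.2 Integration by parts along the sampled process

We next remove one derivative from (3.4), at a logarithmic cost. Set $\vartheta=s-2$.

**Lemma 3.5.** *If $\lambda=0$ and $|x-x'|\le1$, then*
$$
|\mathbb E_x\phi(X_t,u_t)-\mathbb E_{x'}\phi(X_t,u_t)|\le C\|\phi\|_\vartheta|x-x'|^{\vartheta/12}.
$$

*Proof.* Put $d_0=|x-x'|$, and first let $\phi$ be smooth with $\|\phi\|_2\le1$. If $t\in[t_k,t_{k+1})$, the expectation is within $Ch$ of $\mathbb E_x\bar\phi(t_k,X_{t_k})$. Lemma 3.4, with test function $\bar\phi(t_k,\cdot)$, bounds the difference by $C(d_0+\sqrt h)$.

Alternatively, give the two processes the same Brownian motion and couple their actions maximally. Solutions driven by the same actions have mean distance at most $Cd_0$. The actions therefore ever differ with probability at most $CNd_0$, which gives the bound $Cd_0/h$.

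The smaller of the two bounds is at most $Cd_0^{1/3}$. For general $\phi$, mollification at scale $\rho$ gives the bound $C\|\phi\|_\vartheta(\rho^\vartheta+\rho^{-2}d_0^{1/3})$. Take $\rho=d_0^{1/12}$. ∎

The next proof adapts the Feynman–Kac method used for hydrodynamic limits (Kipnis and Landim 1999).

**Lemma 3.6.** *For a vector field $\Phi(t,x,u)$, set $Z=\sum_{i,l}\sigma_{il}\partial_i\Phi_l-3|\Phi|^2$. Then*
$$
\langle Z\rangle\le C\log(2+\|Z\|_\vartheta)+Ch\|Z\|_0.
$$

*Proof.* First let $\lambda=0$. For a Schwartz function $f$, solve $(\partial_t+\mathcal A^u+Z)f_u=0$ on $[t_k,t_{k+1}]$ with $f_u(t_{k+1})=f$. For a weight $\omega(x)\ge0$ with $\|\omega\|_2\le C$, integration by parts gives
$$
\begin{aligned}
-\frac d{dt}\int\omega f_u^2={}&\int f_u^2(\mathcal A^u)^*\omega-\int\omega\,\big|\sigma^\top Df_u+2f_u\Phi\big|^2\\
&-2\int f_u^2\Big(\omega|\Phi|^2+\sum_{i,l}\Phi_l\,\partial_i(\omega\sigma_{il})\Big)\le C\int f_u^2.
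\end{aligned}
$$
The inequality uses $|D(\omega\sigma)|\le C\sqrt\omega$, and its constant does not depend on $\Phi$.

Taking first $\omega=1$ and then $\omega=\pi(u|t_k,\cdot)$, we obtain
$$
\int\pi(u|t_k,x)f_u(t_k,x)^2dx\le\int\pi(u|t_k,x)f(x)^2dx+Ch\|f\|_{L^2}^2.
$$
Integrate over $U$ and use Jensen's inequality. The map $f\mapsto\int\pi f_u(t_k)\,du$ then has $L^2$ norm at most $1+Ch$. By iteration and the Feynman–Kac formula, for every $x_0$ the function
$$
x\mapsto\mathbb E_x\exp\Big(\int_0^TZ(t,X_t,u_t)dt-|X_T-x_0|^2\Big)
$$
has $L^2$ norm at most $C$.

For $\rho\le1$, this function is at most $C\rho^{-n/2}$ at some $x'$ with $|x'-x_0|\le\rho$. Jensen's inequality at $x'$ and Lemma 3.5 give
$$
\mathbb E_{x_0}\int_0^TZ\,dt\le C+\tfrac n2\log(1/\rho)+C\|Z\|_\vartheta\,\rho^{\vartheta/12}.
$$
Choose $\rho=(2+\|Z\|_\vartheta)^{-12/\vartheta}$.

For general $\lambda$, condition on the atoms of $\mathcal N$ with $r\le\|\lambda\|_0$. Their number $P$ is Poisson with bounded mean. Cells containing an atom contribute at most $Ph\|Z\|_0$. The other cells form at most $P+1$ intervals, on each of which the estimate without jumps applies. ∎

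**Lemma 3.7.** *If $\|\bar G\|_0\le Ch$, $\|G\|_0\le C$ and $\|G\|_2\le C/h$, then*
$$
|\langle G\rangle|\le Ch\log(2+\|G\|_s)\Big(1+\sup_{0\le\tau\le h}\langle|DG^\tau|^2\rangle^{1/2}\Big).
$$

*Proof.* In (3.3), write $H=H_\tau$, $Q=1+\langle|DH|^2\rangle^{1/2}$ and $\Phi=\sigma^\top DH/Q$. Then $\langle|\Phi|^2\rangle\le C$ and
$$
\mathcal L^uH=\frac Q2\sum_{i,l}\sigma_{il}\partial_i\Phi_l+O(1+|DH|).
$$
Interpolation gives $\|H\|_1\le Ch^{-1/2}$. The functions $Z$ associated with $\pm\Phi$ thus satisfy $\|Z\|_0\le C/h$ and $\|Z\|_\vartheta\le C(1+\|G\|_s)^2$. Lemma 3.6, applied to both signs, yields $|\langle\mathcal L^uH\rangle|\le CQ\log(2+\|G\|_s)$. ∎

### 3.3 The case $p\le3/2$

For $\sqrt h\le\varepsilon\le1/2$ and $K\in\mathcal K$, define
$$
F_K=M^{-1}\varepsilon^{-s}\,v*K_\varepsilon,\qquad S_K=\Gamma(F_K)+\bar\Gamma(F_K),\qquad \ell=\log(M/\varepsilon).
$$
Since $\varepsilon\partial_jF_K=F_{\partial_jK}$, Lemma 3.4 and (3.5) give $\|F_K\|_k\le C\varepsilon^{-k}$ for every $k$.

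The symbol $\Sigma$ denotes an expression $C(1+\sum_{K'}S_{K'}^{1/2})$ with finitely many $K'\in\mathcal K$. The constant and the kernels may depend on $K$, but not on $\varepsilon$, $h$ or $M$.

**Lemma 3.8.** *Let $K\in\mathcal K$.*

1. *We have $|(\partial_t+\bar{\mathcal A})F_K|\le\Sigma$ and $|(\partial_t+\bar{\mathcal L})(v*\chi_\varepsilon)|\le M\varepsilon^s\Sigma$.*
2. *Each of the functions*
$$
G_1=\varepsilon^2(\mathcal A^u-\bar{\mathcal A})F_K,\qquad G_2=F_KG_1,\qquad G_3=\varepsilon^2(\Gamma-\bar\Gamma)(F_K)
$$
*satisfies $\bar G=0$, $\|G\|_0\le C$, $\|G\|_2\le C\varepsilon^{-2}$, $\|G\|_s\le CM\varepsilon^{-3}$ and $|DG|\le\Sigma$.*

*Proof.* For $K\in\mathcal K\cup\{\chi\}$, the equation for $v$ shows that $(\partial_t+\bar{\mathcal A})(v*K_\varepsilon)+(\bar{\mathcal B}v)*K_\varepsilon$ equals
$$
\int\Big[\tfrac12\big(\bar a(x)-\bar a(x-\varepsilon y)\big)\circ D^2v(x-\varepsilon y)+\big(\bar b(x)-\bar b(x-\varepsilon y)\big)\cdot Dv(x-\varepsilon y)\Big]K(y)dy.
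$$
Expand $\bar a$ and $\bar b$ to second order at $x$. The remainders contribute $O(M\varepsilon^s)$, because $\|v\|_2\le C$. The kernels $y_lK$ and $y_ly_jK$ belong to $\mathcal K$, so the integral equals
$$
M\varepsilon^s\Big[\frac\varepsilon2\sum_l\partial_l\bar a\circ D^2F_{y_lK}+O(1)\Big].
$$
By (3.2), the bracket is bounded by $\Sigma$.

Moreover, $\|\bar{\mathcal B}v\|_s\le CM$. By (3.5), both $(\bar{\mathcal B}v)*K_\varepsilon$ for $K\in\mathcal K$ and $\bar{\mathcal B}(v*\chi_\varepsilon)-(\bar{\mathcal B}v)*\chi_\varepsilon$ are $O(M\varepsilon^s)$. This proves the first part.

In the second part, $\bar G=0$ by definition, and the norm bounds follow from the product rule. Also,
$$
\begin{aligned}
\varepsilon^{-1}G_1&=\tfrac\varepsilon2(a-\bar a)\circ D^2F_K+O(1),\\
\partial_lG_1&=\tfrac\varepsilon2(a-\bar a)\circ D^2F_{\partial_lK}+O(1).
\end{aligned}
$$
Both are bounded by $\Sigma$ by (3.2). Hence $|DG_2|\le C(|G_1|/\varepsilon+|DG_1|)\le\Sigma$. Finally, $|DG_3|\le C+C|(a-\bar a)DF_K|\le C(1+S_K^{1/2})$. ∎

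Pointwise, $S_K$ is only $O(\varepsilon^{-2})$. Its average along the sampled process is much smaller.

**Lemma 3.9.** *For every $K\in\mathcal K$ and $\eta>0$, we have $\sup_{0\le\tau\le h}\langle S_K^\tau\rangle\le C\ell^2\varepsilon^{-2\eta}$.*

*Proof.* For an integer $i\ge1$, set $\mathcal E(K,i)=1+\sup_{0\le\tau\le ih}\langle S_K^\tau\rangle$. Constants may depend on $i$. We have
$$
(\partial_t+\mathcal L^u)(F_K^2)=\Gamma(F_K)+2F_K(\partial_t+\bar{\mathcal A})F_K+2\varepsilon^{-2}G_2+O(1).
$$
Let $\tau\le\min\{ih,T\}$, and apply Itô's formula to $F_K^2(t+\tau,X_t)$ on $[0,T-\tau]$. The boundary terms are bounded. Moving the time argument of the generator from $t$ to $t+\tau$ costs $C\tau\varepsilon^{-2}\le C$. Since $S_K=2\Gamma(F_K)-\varepsilon^{-2}G_3$, Lemma 3.8 gives
$$
\langle S_K^\tau\rangle\le C+\langle\Sigma^\tau\rangle+\varepsilon^{-2}\big(4|\langle G_2^\tau\rangle|+|\langle G_3^\tau\rangle|\big).
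$$
The averages of $G_2^\tau$ and $G_3^\tau$ against $\pi(\cdot|t,x)$ are $O(h)$, so Lemma 3.7 applies to them. Using $h\varepsilon^{-2}\le1$, we obtain
$$
\mathcal E(K,i)\le C\ell\sum_{K'}\mathcal E(K',i+1)^{1/2},
$$
with a finite sum. Start from $\mathcal E(K,i)\le C\varepsilon^{-2}$. Induction on $k$ gives $\mathcal E(K,i)\le C_{K,i,k}\,\ell^2\varepsilon^{-2^{1-k}}$ for all $K$ and $i$. Take $2^{-k}\le\eta$. ∎

*Proof of Proposition 3.2.* Fix $0<\eta<s-2$. Let $\varepsilon_j=2^{-j}$, and choose $J$ with $\sqrt h\le\varepsilon_J<2\sqrt h$. With $K=\chi-\chi_2\in\mathcal K$, set
$$
\hat v=v*\chi_{\varepsilon_J}=v*\chi+\sum_{j=1}^Jv*K_{\varepsilon_j}.
$$
By Itô's formula and (3.5),
$$
\mathbb E_xg(X_T)-v(0,x)=O(M\varepsilon_J^s)+\langle(\partial_t+\bar{\mathcal L})\hat v\rangle+\langle(\mathcal L^u-\bar{\mathcal L})\hat v\rangle.
$$
By Lemmas 3.8 and 3.9, the first two terms are bounded by $CM\varepsilon_J^{s-\eta}\log(M/\varepsilon_J)\le CM^2h$.

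In the last term, (3.4) bounds the contributions of $(\mathcal B^u-\bar{\mathcal B})\hat v$ and $(\mathcal A^u-\bar{\mathcal A})(v*\chi)$ by $Ch$. What remains is the sum over $j$ of $M\varepsilon_j^{s-2}\langle G_1\rangle$, with $G_1$ taken at scale $\varepsilon_j$. Lemmas 3.7–3.9 bound this sum by
$$
CMh\sum_{j\ge1}\varepsilon_j^{s-2-\eta}\log^2(M/\varepsilon_j)\le CM^2h.\qquad∎
$$

*Proof of Theorem 2.1.* If $p<3/2$, apply Lemma 3.1 and Proposition 3.2 with $2<s<\min\{\alpha,3\}$.

If $p=3/2$, then $\|\pi\|_2<\infty$. Mollify $\pi$ in $x$ at scale $h$ with an even probability kernel. This changes $\pi$ by $O(h^2)$. The sampled law therefore changes by $O(Nh^2)=O(h)$ in total variation, and the relaxed expectation changes by $O(h^2)$. Proposition 3.2 applies to the new policy with $M=Ch^{2-s}$ and gives $e_N(g)\le C_sh^{1-2(s-2)}$. Choose $s$ close to $2$. ∎

### 3.4 The case of uncontrolled volatility

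*Proof of Theorem 2.3(1).* We may assume $g\in C_b^\infty$, since the constants will depend on $g$ only through $\|g\|_2$. Let $\varepsilon=\sqrt h$. Mollify $\pi$ at scale $h$ in $t$, and with an even probability kernel at scale $\varepsilon$ in $x$. By Lemma 3.1 for $p\le2$, and by (H$_3$) for $p>2$, the resulting policy $w$ satisfies
$$
\int|w-\pi|du\le C\varepsilon^\beta,\qquad\int|Dw|du\le C,\qquad\int|D^2w|du\le C\varepsilon^{\beta-2}.
$$

Let $v$ solve $\partial_tv+\int w\,\mathcal L^uv\,du+h\Delta v=0$, $v(T)=g$. The diffusion matrix does not involve $w$, so (3.2) holds without a bound on $D^2w$. The calculation in Lemma 3.3 applies with $\rho_1=\|v(t)\|_1$ and $\rho_2=\|v(t)\|_2+\varepsilon^{\beta-2}\|v\|_1$. It gives $\|v\|_1\le C$ and $\|v\|_2\le C\varepsilon^{\beta-2}$.

The function $G=\mathcal L^uv-\int w\,\mathcal L^{u'}v\,du'$ contains no second derivatives of $v$. Consequently,
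$$
\|G\|_0\le C,\quad\|G\|_1\le C\varepsilon^{\beta-2},\quad\int Gw\,du=0,\quad(\partial_t+\mathcal L^u)v=G+O(\varepsilon^\beta).
$$
Averaging against $\pi$ gives $\mathbb Eg(\tilde X_T)=v(0,x)+O(\varepsilon^\beta)$. It remains to show that $\mathbb EG(t,X_t,u_t)=O(\varepsilon^\beta)$.

Let $t\in[t_k,t_{k+1})$ and condition on $X_{t_k}=y$. As in Pham et al. (2026), we compare solutions with the same Brownian motion. Let $dY=\sigma(\cdot,Y)dW$ with $Y_{t_k}=y$. Then $Y$ is independent of the action. Also $\mathbb E|X_t-Y_t|\le Ch$, by Gronwall's lemma in the absence of a Poisson atom in the cell, and because an atom has probability $O(h)$. Up to $O(\varepsilon^\beta)$, the required expectation is therefore
$$
\mathbb E\int G(t,Y_t,u)\big[w(u|t,y)-w(u|t,Y_t)\big]du.
$$
Expand $w$ at $y$. The remainder is $O(h\varepsilon^{\beta-2})$. In the linear term, $\mathbb E(Y_t-y)=0$ allows us to replace $G(t,Y_t,u)$ by $G(t,Y_t,u)-G(t,y,u)$. This term is then also $O(h\varepsilon^{\beta-2})=O(h^{\beta/2})$. ∎

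## 4 Examples and Lower Bounds

### 4.1 A policy with competing peaks

Both examples use a q-function with one main peak and several side peaks, which enter the support when the state leaves the origin.

**Lemma 4.1.** *Let $p\ge3/2$ and $n_0\in\{1,2\}$. Set $\beta=1+\alpha$ if $n_0=2$ and $p>2$, and $\beta=\max\{1,\alpha\}$ otherwise. There are a square $U\subset\mathbb R^2$, a function $q\in C_b^\infty(\mathbb R^{n_0}\times U)$ and a smooth $\theta:U\to[0,1]$ such that the Tsallis policy satisfies (H$_3$), is concentrated on $\{\theta=0\}\cup\{\theta=1\}$, and obeys*
$$
c(|x|\wedge1)^\beta\le m(x):=\int\theta(u)\pi(u|x)du\le C|x|.\tag{4.1}
$$

Note that $1\le\beta<2$ whenever $p>3/2$.

*Proof.* If $n_0=2$ and $p>2$, let $k(u)=|u|^2$. Otherwise let $k\ge0$ be smooth, zero on the unit disc, and equal to $|u|^2$ for $|u|\ge2$. Define
$$
\mu(z)=c_p\int_{\mathbb R^2}(z-k(u))_+^\alpha du,\qquad \mu_0(z)=c_p\int_{\mathbb R^2}(z-|u|^2)_+^\alpha du=(z_+/z_0)^{1+\alpha},
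$$
where the last identity defines $z_0>0$. In every case, $\mu(z)\ge cz^\beta$ on $[0,z_0]$.

Let $z_1(x),\dots,z_{2n_0}(x)$ be the functions $\pm\frac{z_0}2\tanh x_l$, and let $z^*(x)$ be their maximum. In a large square $U$, choose disjoint closed discs of radius $2+\sqrt{z_0}$ with centers $o_0,\dots,o_{2n_0}$. Take smooth cutoffs $0\le\theta_i\le1$ with disjoint supports, equal to one on the respective discs. Set
$$
q(x,u)=\theta_0(u)\big(z_0-|u-o_0|^2\big)+\sum_{i\ge1}\theta_i(u)\big(z_i(x)-k(u-o_i)\big),\qquad\theta=\sum_{i\ge1}\theta_i.
$$

Outside the discs, $q\le0$. For $\psi\le0$, the total mass is thus $\mu_0(z_0+\psi)+\sum_{i\ge1}\mu(z_i+\psi)$. This is at least one at $\psi=0$ and at most one at $\psi=-z^*$. Hence $\psi\in[-z^*,0]$, the policy is concentrated on the discs, and
$$
m=\sum_{i\ge1}\mu(z_i+\psi)=1-(1+\psi/z_0)^{1+\alpha}.
$$
By (3.1), $m$ is Lipschitz, and $m(0)=0$. If $\psi\ge-z^*/2$, the first expression gives $m\ge\mu(z^*/2)$. Otherwise the second gives $m\ge z^*/(2z_0)$. This proves (4.1).

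On each disc, the densities at two states are ordered. Thus (H$_3$) holds once the mass of every disc is Lipschitz in $x$. This is clear when $\mu$ is locally Lipschitz, which covers all cases except $n_0=1$, $p>2$. In that case the side masses are $m(x)\mathbf 1_{\{x>0\}}$ and $m(x)\mathbf 1_{\{x<0\}}$, which are also Lipschitz. ∎

### 4.2 A drift control example

*Proof of Theorem 2.3(2).* Use Lemma 4.1 with $n_0=1$, and start the system
$$
dX_t=\theta_0(u_t)(u_t-o_0)_1\,dt,\qquad dY_t=\theta(u_t)\,dt
$$
at the origin. The first drift has mean zero by radial symmetry. Its variance is bounded below because $z_0+\psi\ge z_0/2$. Since $m(0)=0$, the relaxed process stays at the origin.

The sampled sequence $X_{t_k}$ is a martingale with increments bounded by $Ch$. It satisfies $\mathbb EX_{t_k}^2\ge ckh^2$ and, by Burkholder's inequality, $\mathbb EX_{t_k}^4\le Ck^2h^4$. The Paley–Zygmund inequality gives $\mathbb P(|X_{t_k}|\ge c\sqrt h)\ge c$ for $k\ge N/2$. By (4.1),
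$$
\mathbb EY_T=h\sum_{k<N}\mathbb E\,m(X_{t_k})\ge ch^{\beta/2}.
$$
Choose $g\in C_b^\infty$ with $g(x,y)=y$ for $y\in[0,T]$. ∎

### 4.3 A volatility control example with no rate

Let $p>3/2$, and use Lemma 4.1 with $n_0=2$. Choose smooth $\kappa_0,\kappa_1\ge0$, supported in $(0,T/2)$ and $(T/2,T)$ respectively, with $\int\kappa_i^2dt=1$. For a function $\phi\in C_b^\infty(\mathbb R)$ with $0<\phi\le1$, consider the state $(X,Y)\in\mathbb R^2\times\mathbb R$ given by
$$
dX_t=\kappa_1(t)\big(\phi(Y_t)+\theta(u_t)\big)dW_t,\qquad dY_t=\kappa_0(t)dW_t^0.\tag{4.2}
$$
Here $W$ is a planar Brownian motion independent of $W^0$, and the initial state is the origin.

The variable $\xi=Y_{T/2}=Y_T$ is standard normal. Given $\xi$, the process $X$ follows a planar model with the constant $\varepsilon=\phi(\xi)$ in place of $\phi(Y_t)$. Its relaxed equation is
$$
d\tilde X_t=\kappa_1(t)\sqrt{a_\varepsilon(\tilde X_t)}\,dW_t,\qquad a_\varepsilon(x)=\varepsilon^2+(1+2\varepsilon)m(x)\le4.
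$$
Fix $g(x)=|x|^2/(1+|x|^2)$.

**Lemma 4.2.** *There are $c_0,C_1>0$ such that the planar model has the following properties for every $\varepsilon\in(0,1]$.*

1. *$\mathbb Eg(\tilde X_T)\ge c_0$.*
2. *$\mathbb Eg(X_T)\le C_1N\varepsilon$ for every execution with at most $N$ draws at stopping times.*
3. *For fixed $\varepsilon$, $X_T^N\to\tilde X_T$ in law.*

*Proof.* (1) Let $\delta=\varepsilon^{4/\beta}$ and $f(x)=(\delta+|x|^2)^{1-\beta/2}$. In the plane,
$$
\Delta f\ge(2-\beta)^2(\delta+|x|^2)^{-\beta/2}.
$$
By (4.1), $a_\varepsilon\ge\delta^{\beta/2}+c(|x|\wedge1)^\beta$. Since $\beta<2$, it follows that $a_\varepsilon\Delta f\ge c(1+|x|^2)^{-1}$, uniformly in $\varepsilon$. Also $\mathbb E|\tilde X_t|^2\le8$. Itô's formula and Jensen's inequality give
$$
\mathbb E|\tilde X_T|^{2-\beta}\ge\mathbb Ef(\tilde X_T)-f(0)\ge c.
$$
As $2-\beta\le1$, this bounds $\mathbb E|\tilde X_T|$ below. By Cauchy–Schwarz, $(\mathbb E|\tilde X_T|)^2\le9\,\mathbb Eg(\tilde X_T)$.

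(2) Let $V=\int_0^\cdot\kappa_1dW$. Until an action with $\theta=1$ is drawn, $X=\varepsilon V$. By (4.1), any given draw is the first such action with probability at most $C\varepsilon\,\mathbb E\sup_t|V_t|$. Hence $\mathbb Eg(X_T)\le CN\varepsilon+\varepsilon^2\mathbb E|V_T|^2\le C_1N\varepsilon$.

(3) For $f\in C_c^\infty$, the conditional mean increment of $f(X^N)$ over a cell is $h\bar{\mathcal L}f+O(h^2)$, uniformly. The limiting coefficients are bounded and Lipschitz, so their martingale problem is well posed. Under these two conditions, the chains converge in law to the diffusion (Stroock and Varadhan 1979, Section 11.2, with time added as a coordinate). ∎

*Proof of Theorem 2.2.* The function $a_{\phi(y)}(x)$ is positive, bounded and Lipschitz. The relaxed volatility of (4.2) is therefore bounded and locally Lipschitz, which gives strong existence and uniqueness from every point. Convergence in law follows from Lemma 4.2(3) by conditioning on $\xi$. Thus the first claim holds for every $\phi$.

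We now choose $\phi$. In the planar model, put $E_N(\varepsilon)=\mathbb Eg(\tilde X_T)-\mathbb Eg(X_T^N)$. Lemma 4.2 gives
$$
|E_N|\le1,\qquad \lim_{N\to\infty}E_N(\varepsilon)=0,\qquad E_N(\varepsilon)\ge c_0-C_1N\varepsilon.\tag{4.3}
$$
For $j\ge2$, define $y_j$ by $\mathbb P(\xi>y_j)=1/j$, and let $d_j=y_{j+1}-y_j$. Fix a smooth nondecreasing function $\varrho$, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Given decreasing numbers $0<\varepsilon_j\le e^{-1/d_j}$, set $\phi=\varepsilon_2$ on $(-\infty,y_2]$ and
$$
\phi(y)=\varepsilon_j+(\varepsilon_{j+1}-\varepsilon_j)\,\varrho\big((y-y_j)/d_j\big),\qquad y\in[y_j,y_{j+1}].
$$
All derivatives of $\phi$ are bounded, since $\sup_{d>0}d^{-k}e^{-1/d}<\infty$ for each $k$.

Take $\varepsilon_2=e^{-1/d_2}$ and $N_1=1$. Suppose that $\varepsilon_2,\dots,\varepsilon_j$ have been chosen, so that $\phi$ is known on $(-\infty,y_j]$. By dominated convergence, there is $N_j>N_{j-1}$ such that, for all $N\ge N_j$,
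$$
\mathbb E\big[|E_N(\phi(\xi))|\mathbf 1_{\{\xi\le y_j\}}\big]\le j^{-2},\qquad r_N\le\min\Big\{j^{-2},\ \frac{c_0}2\,\mathbb P(\xi>y_{j+2}+1)\Big\}.
$$
Then choose $\varepsilon_{j+1}<\min\{\varepsilon_j,e^{-1/d_{j+1}}\}$ with $C_1N_j\varepsilon_{j+1}\le c_0/2$.

Let $N_j\le N<N_{j+1}$. On $\{\xi>y_{j+2}\}$, we have $C_1N\phi(\xi)\le c_0/2$. Splitting the expectation at $y_j$ and $y_{j+2}$, and using (4.3), gives
$$
\mathbb E\,E_N(\phi(\xi))\ge\frac{c_0}{2(j+2)}-\frac2{j(j+2)}-\frac1{j^2}\ge\frac1{j^2}\ge r_N
$$
for all large $j$. This proves the second claim.

For the third, take $g_N(x,y)=g(x)\varrho(y-y_{j+2})$. Draws made by time $T/2$ have $\theta=0$ almost surely, so Lemma 4.2(2) applies conditionally on the history up to that time. Every execution with at most $N$ draws therefore has error at least $\frac{c_0}2\mathbb P(\xi>y_{j+2}+1)\ge r_N$. ∎

**Remark 4.3.** The example satisfies every hypothesis of Theorem 2.3 in Bo et al. (2024) except (A$_5$). The same construction applies to their regularized objective, with Tsallis bonus $\gamma l_p(\pi)=\gamma(1-\pi^{p-1})/(p-1)$ evaluated at the sampling times. Take zero running reward and terminal reward $\Lambda g$. The entropy contribution is uniformly bounded and converges for each fixed $\varepsilon$. For large $\Lambda$, the objective error is thus bounded, vanishes for fixed $\varepsilon$, and exceeds a positive constant when $N\varepsilon$ is small. These are the only properties of (4.3) that were used, so policy evaluation can also converge arbitrarily slowly.

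**Remark 4.4.** The policy in the example is optimal for zero terminal reward and the bounded Lipschitz running reward $q-\sup_{\pi'}\int(q+\gamma l_p(\pi'))\pi'du$, whose value function is zero. Hence optimality does not prevent slow convergence of the state law. We make no claim of slow convergence for the optimal value itself.

## 5 Conclusions

This paper identifies $p=3/2$ as the critical index for executing Tsallis policies on uniform grids, in smooth bounded models with compact action sets and finite jump activity. Below it, first-order weak convergence needs neither ellipticity nor an assumption on the backward equation. Above it, order one fails even for deterministic dynamics, and volatility control can destroy every rate.

These are worst-case results. The lower bounds use q-functions with several peaks, and say nothing against the two explicit examples of Bo et al. (2024), whose q-functions are quadratic in the action. It remains open whether the factor $N^\eta$ can be removed at $p=3/2$ under volatility control.
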